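# The Optimal Convergence Exponent of Monte-Carlo Planning When Every Node Has Near-Optimality Dimension Zero

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Monte-Carlo tree search with continuous actions, such as that of POLY-HOOT (Mao et al., 2020), rest on assumptions made separately at each node of the tree. We determine what these assumptions can deliver in their most favorable case. We consider planning to a fixed depth $D\ge2$ with deterministic transitions, bounded noisy returns and actions in $[0,1]^m$. At every node, the $Q$-function is weakly Lipschitz in the action and has near-optimality dimension zero, with a node-dependent constant. The expected return is $\theta$-Hölder in the action sequence. We find an explicit $p=p(m,D,\theta)$ such that, for each $\zeta<1/p$, one planner has error $O(n^{-\zeta})$ after $n$ rollouts on every such MDP, while for $\zeta>1/p$ no planner does. The lower bound holds on a single MDP for infinitely many $n$, so instance-dependent constants cannot absorb it. Lipschitz MDPs have $p=2$ at every depth. For any $\theta<1$, the value of $p$ grows linearly in $m$, and each further level costs about $m\min\{1,1/\theta-1\}$. In particular, outside the Lipschitz case, POLY-HOOT cannot have a convergence exponent that depends only on the depth and the near-optimality dimension.

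## 1 Introduction

Planning with continuous actions is attractive when the planner can zoom in on good actions instead of sweeping a grid. For a single decision, this is well understood. The regret of Hierarchical Optimistic Optimization (HOO) is governed by the near-optimality dimension of the payoff, which can be zero even in a large action space (Bubeck et al., 2011). Placing a HOO agent at each node of a search tree gives HOOT (Mansley et al., 2011). Mao et al. (2020) added a polynomial bonus and a depth limit to obtain POLY-HOOT, and stated a polynomial convergence rate under HOO's assumptions at each node. Their exponent is doubly exponentially small in the search depth, but it does not involve the dimension of the action space.

One would like to improve the dependence on depth and keep the independence of dimension. The obstacle is that near-optimality dimension is an asymptotic property. A node of dimension zero may look flat down to a very small scale, and this scale may shrink as the node approaches the optimal path. A planner, in general, visits only the neighbors of that path. Its progress therefore depends on how well these neighbors resemble the path itself, which is a question of regularity in the state. Node-wise assumptions say nothing about this.

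In this paper, we measure that regularity by the Hölder exponent $\theta$ of the expected return. For MDPs whose nodes all have dimension zero, we compute the best convergence exponent $1/p$ for every $m$, $D$ and $\theta$.

**Contributions.** First, we show that every planner, on some fixed MDP of the class, has error of order at least $n^{-1/p}/\ln n$ infinitely often (for $\theta>0$). The MDP has known dynamics, and all its $Q$-functions are Lipschitz in the action. Second, we give a planner, SCREEN-BEAM, that attains every exponent below $1/p$. Part of its budget goes to finding states from which planning is easy. Third, we identify when zooming survives in a tree. With $\theta=1$, the exponent $1/2$ is approached at every depth. With mere continuity, $p=2+m(D-1)$, which is the cost of zooming at the root and searching exhaustively below it.

**Related Work.** The closest work is Mao et al. (2020), which builds on the finite-action analysis of Shah et al. (2019). Dam (2025) extends it to stochastic transitions with a similar recursion for the exponent. Quinteiro et al. (2021) analyze depth-limited HOO as a bandit algorithm, and Kim et al. (2020) treat deterministic rewards. Weinstein and Littman (2012) and Buşoniu et al. (2018) optimize whole action sequences. The lower bound of Shah et al. (2019) concerns learning an entire value function. For one decision, instance-dependent rates appear in Wang et al. (2018), Bachoc et al. (2021) and Potfer and Perchet (2026). We know of no earlier result that gives the optimal exponent under node-wise assumptions with node-dependent constants.

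Several of our tools are borrowed. Nesting hard problems to obtain a lower bound on one instance follows Kleinberg et al. (2019), and such individual lower bounds are classical in regression (Antos et al., 2000). Ranking cells by observed value is in the spirit of Munos (2011) and Bartlett et al. (2019). We also use successive elimination (Even-Dar et al., 2006). The screening step and the multi-level construction that matches it are, to our knowledge, new.

**Outline.** Section 2 fixes the model, and Section 3 describes the planner and the assumptions. Section 4 states the results, Section 5 illustrates them, and Section 6 concludes. Complete proofs are in the appendices.

## 2 Preliminaries

### 2.1 Markov Decision Processes

We consider a discounted MDP with deterministic transitions, stochastic rewards and action space $A=[0,1]^m$. Throughout, $\|\cdot\|$ is the sup norm. Fix a root $s_0$, a depth $D\ge2$ and a leaf value oracle $\hat V$.

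A *rollout* of $a=(a_1,\dots,a_D)\in A^D$ plays these actions from $s_0$. It returns the discounted sum of rewards plus $\gamma^D\hat V(s_D)$. Rollouts have independent noise, and we normalize their returns to lie in $[-1,1]$. Write $F(a)$ for the expected return, and set
$$F^*=\max F,\qquad \Delta(a)=F^*-F(a).$$
By contraction, $|F^*-V^*(s_0)|\le\gamma^D\varepsilon_0$, where $\varepsilon_0=\|\hat V-V^*\|_\infty$.

### 2.2 Monte-Carlo Planning

A *planner* with budget $n$ makes at most $nD$ adaptive calls to a generative model, which is the cost of $n$ rollouts. It consults $\hat V$ only at depth $D$. It may be randomized and may depend on $n$ in any way. It outputs a value estimate $\hat v_n$ and an action sequence $\hat a_n$.

We call a planner *averaging* if it makes $n$ rollouts and $\hat v_n$ is the mean of their returns. HOOT and POLY-HOOT are averaging.

### 2.3 Node Functions

For $1\le j\le D$, let
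$$Q_j(a_1,\dots,a_j)=\max_{a_{j+1},\dots,a_D}F(a).$$
For a prefix $x\in A^{j-1}$, we call $f=Q_j(x,\cdot)$ a *node function*, and write $f^*=\max f$. Up to an additive constant and the factor $\gamma^{j-1}$, it is the limiting mean-payoff function of the HOO agent that POLY-HOOT places at $x$.

## 3 Algorithm: SCREEN-BEAM

SCREEN-BEAM works in phases with accuracy $u=\frac12,\frac14,\dots$. It has a split level $k\in\{1,\dots,D-1\}$ and three components. Appendix A specifies them in full.

**1. Over-Resolved Beams.** For each of the first $k$ actions, the planner keeps a short list of cubes of side $u$. The first $k-1$ actions are then enumerated on the finer grid of spacing $u^{1/\theta}$. One of the resulting prefixes is close enough to the optimal path to inherit its node function up to an error $u$.

**2. Screening for Easy States.** Inside a listed cube, all choices of the $k$-th action are about equally valuable, but the subproblems below them can differ greatly in difficulty. Using cheap measurements of accuracy $\delta\ge u$, the planner looks for a choice whose near-optimal continuations have small volume.

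**3. Search Below the Split.** From the chosen state, the planner samples the intermediate actions uniformly and zooms on the last one. The small volume keeps this step cheap.

### 3.1 Analysis Setup

**Assumption 1 (Smoothness in the action).** Every node function satisfies, for all $y,y'\in A$,
$$f^*-f(y')\le f^*-f(y)+\max\{f^*-f(y),\|y-y'\|\}.$$

**Assumption 2 (Dimension zero).** For every node function and every $\eta>0$, the set $\{f\ge f^*-w\}$ can be covered by $O(w^{-\eta})$ balls of radius $w$ as $w\to0$. The implied constant may depend on the node.

*Remark 1.* Assumption 1 is Assumption 2 of Mao et al. (2020) for the sup norm. Their covering assumption holds on $A$. Under Assumption 1, the $w$-ball around a $w$-optimal point is $2w$-optimal. Hence our Assumption 2 is equivalent to every node having near-optimality dimension zero in their sense. Their definition, being a limit superior, also leaves the constant free at each node.

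**Assumption 3 (Regularity $\theta\in[0,1]$).** The function $F$ is continuous. If $\theta>0$, then $|F(a)-F(a')|\le\|a-a'\|^\theta$ for all $a,a'$.

*Remark 2.* After rescaling rewards, Assumption 3 holds if transitions are Lipschitz and the mean reward and leaf oracle are $\theta$-Hölder. The case $\theta=1$ covers deterministic Lipschitz MDPs with a Lipschitz oracle, and it implies Assumption 1.

Let $\mathcal M_\theta$ be the class of problems satisfying Assumptions 1–3. It grows as $\theta$ decreases.

For $\theta>0$, put $\beta=1/\theta-1$. For $1\le k\le D-1$, define
$$e_k=(k-1)\beta+D-k-1,\qquad \sigma_k=\frac{m\,(1-\theta(D-k))_+}{m+(m+2)\theta+m(k-1)(1-\theta)}.$$
The quantity that determines the rate is
$$p=2+m\min_{1\le k\le D-1}(e_k+\sigma_k).\tag{1}$$
For $\theta=0$, we use only $k=1$, with $e_1=D-2$ and $\sigma_1=1$. Lemma 1 in Appendix D evaluates the minimum:
$$p=\begin{cases}2+m(D-2)+\dfrac{m^2(1-\theta(D-1))_+}{m+(m+2)\theta},&\theta\le\frac12\text{ or }D=2,\\[2ex]2+m(D-2)\beta+m\min\{\sigma_{D-1},\,1-\beta\},&\theta>\frac12\text{ and }D\ge3.\end{cases}\tag{2}$$

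## 4 Main Results

Theorem 1 bounds every planner from below, and Theorem 2 shows that its exponent is sharp. They are proved in Appendices C and B, respectively.

### 4.1 A Lower Bound on a Single MDP

**Theorem 1.** *Let $m\ge1$, $D\ge2$ and $\theta\in(0,1]$. For every planner, there are a problem in $\mathcal M_\theta$ and a constant $c>0$ such that, for infinitely many $n$,*
$$\min\big\{\mathbb E|\hat v_n-V^*(s_0)|,\ \mathbb E\,\Delta(\hat a_n)\big\}\ge\frac{c\,n^{-1/p}}{\ln n}.$$
*This problem has an exact leaf oracle, transitions known to the planner, and 1-Lipschitz node functions. For $\theta=0$, the statement holds with right side $n^{-\zeta}$, for any given $\zeta>1/p$.*

*Proof sketch.* The construction has three steps.

**1. Peaks.** We hide a peak of height about $\varepsilon$ whose width in each of the first $D-1$ actions is only $\varepsilon^{1/\theta}$. This peak alone would violate Assumption 1. For each level $k<D$, we therefore add a second peak that has width $\varepsilon$ in action $k$ and sits at a random place on a large plateau in the later actions.

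**2. A trench.** Assumption 2 forbids a wide, nearly optimal plateau at a node of the optimal path. We lower one plateau by $\delta$ near that path. A wider plateau hides its peak better, but needs a deeper trench, which is easier to detect. Balancing the two gives $\sigma_k$.

**3. Nesting.** We repeat the construction on top of the narrow peak at ever smaller scales. The limit is a single MDP in which every node has dimension zero. ∎

**Corollary 1.** *Let $\theta\in(0,1]$. For every averaging planner, including POLY-HOOT with any choice of parameters, some problem in $\mathcal M_\theta$ with $\varepsilon_0=0$ has $|\mathbb E\hat v_n-V^*(s_0)|\ge c\,n^{-1/p}/\ln n$ for infinitely many $n$.*

*Proof.* Let $\hat a_n$ be one of the $n$ rollouts, chosen uniformly. Then $F^*-\mathbb E\hat v_n=\mathbb E\Delta(\hat a_n)$, and Theorem 1 applies. ∎

*Remark 3.* The recursion of Mao et al. (2020) produces an exponent from $D$, a bound $d'$ on the near-optimality dimension, and a tuning parameter. The constants in their proof depend on the HOO depth limit $\bar H$, which their theorem requires to grow with $n$. Corollary 1 shows that this dependence cannot be removed. For any $\theta<1$ and large enough $m$, their exponent exceeds $1/p$. Their bound then fails for every averaging planner if its constant is to be independent of $n$.

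### 4.2 A Matching Upper Bound

**Theorem 2.** *Let $m\ge1$, $D\ge2$, $\theta\in[0,1]$ and $0<\zeta<1/p$. SCREEN-BEAM, tuned using only $m,D,\theta,\zeta$ and $n$, makes at most $n$ rollouts. On every problem in $\mathcal M_\theta$, it satisfies*
$$\mathbb E|\hat v_n-F^*|+\mathbb E\,\Delta(\hat a_n)=O(n^{-\zeta}),$$
*where the constant depends on the problem. In particular, $\mathbb E|\hat v_n-V^*(s_0)|\le O(n^{-\zeta})+\gamma^D\varepsilon_0$.*

The proof uses Assumption 2 only at the $D$ nodes of one optimal path. Theorem 1 thus shows that assuming it at all other nodes does not improve the exponent.

## 5 Examples

We report no simulations. Table 1 instead evaluates (2) for four-dimensional actions.

| | $\theta=0$ | $\theta=\frac14$ | $\theta=\frac12$ | $\theta=\frac34$ | $\theta=1$ |
|---|---|---|---|---|---|
| $D=2$ | 6 | 4.18 | 3.14 | 2.47 | 2 |
| $D=3$ | 10 | 7.45 | 6 | 3.75 | 2 |
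| $D=10$ | 38 | 34 | 34 | 12.91 | 2 |

*Table 1: Values of $p$ for $m=4$. The best rate is $n^{-1/p}$, up to an arbitrarily small loss in the exponent.*

For $\theta>0$, formula (2) gives
$$m(D-2)\min\{1,\beta\}\le p-2\le m(D-1)\min\{1,\beta\}.$$
The cost of depth therefore changes at $\theta=\frac12$. Above this value, resolving an action more finely is cheaper than searching a level exhaustively. Below it, regularity saves at most one level. On the whole interval $\frac1{D-1}\le\theta\le\frac12$, the value is $p=2+m(D-2)$, so extra regularity there is of no use.

For a comparison with POLY-HOOT, take $D=2$. With $\eta^{(1)}=\frac12$ and $d'\to0$, its recursion gives an exponent approaching $1/42$. On Lipschitz problems of dimension zero, Theorem 2 improves this to any exponent below $1/2$. On merely continuous problems, no planner exceeds $1/(m+2)$, which is smaller than $1/42$ once $m\ge41$.

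## 6 Conclusions

We have found the optimal convergence exponent of fixed-depth planning in deterministic MDPs whose nodes are weakly Lipschitz and have near-optimality dimension zero. On the Hölder scale, it is independent of the action dimension exactly in the Lipschitz case. The lower bound also applies when nodes are allowed positive near-optimality dimension, but we have not determined the exact exponent there. We have also not addressed adaptation to an unknown $\theta$.

## Broader Impact

This work is theoretical. Its practical message is that well-behaved decisions at each state do not by themselves make tree search efficient. We foresee no direct societal risk.

---

# Supplementary Materials

## A Algorithm Details

**Parameters.** A number is *dyadic* if it equals $2^{-i}$ for an integer $i\ge0$. Let $k$ attain the minimum in (1), and put $t=1-\sigma_k$. Let $\varepsilon$ be the largest dyadic number not exceeding $n^{-\zeta}$. With a small $\eta>0$ fixed in Appendix B.4, set
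$$B=\lceil\varepsilon^{-\eta}\rceil,\qquad\Lambda=\lceil\ln^2(1/\varepsilon)\rceil.$$
We also use the constants
$$K_0=2D+5,\quad K_1=K_0+D+1,\quad K_2=2(K_0+K_1)+1,\quad K_3=K_0+2K_2+3.$$

A *probe at accuracy $w$* of a sequence $a$ is the mean $\hat F$ of $\lceil\Lambda/w^2\rceil$ fresh rollouts of $a$. For dyadic $w$, the *$w$-cubes* are the cells of the partition of $A$ into cubes of side $w$. Let $\bar w$ be the largest dyadic number not exceeding $w^{1/\theta}$. A *$w$-box* is a product of $k$ cubes of side $\bar w$.

**The tree.** In phase $u$, a node is a tuple $c=(c_1,\dots,c_{j-1})$ of $\bar u$-cubes, with $1\le j\le k$. The root is the empty tuple. Each node carries a list $L(c)$ of $u$-cubes.

- If $j<k$, the children of $c$ are the tuples $(c,c_j)$ with $c_j$ inside a member of $L(c)$.
- If $j=k$, each $I\in L(c)$ defines a *leaf* $c_1\times\dots\times c_{k-1}\times I\subset A^k$.

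Initially $u=1$, every list is $\{A\}$, and the value estimate is $v=0$.

**Algorithm 1 (SCREEN-BEAM).** For $u=\frac12,\frac14,\dots,\varepsilon$, let $\delta$ be the largest dyadic number not exceeding $u^t$, and perform the following steps.

1. **Refine.** Build the new tree from the root. The list of a node consists of all $u$-cubes inside members of the list of the previous-phase node that contains it.

2. **Screen.** The 1-box *passes*, and its only *marked* cube is $A$. For $w=\frac12,\dots,\delta$, consider every $w$-box that meets a leaf and lies in a passing $2w$-box. Let $x$ be its center.
   - Examine each $w$-cube $J$ inside a marked cube of that $2w$-box. To do so, draw $N_w$ uniform points $y\in J\times A^{D-k-1}$, and probe each $(x,y)$ at accuracy $w$.
   - Mark $J$ if some probe has $\hat F\ge v-K_3w$.
   - The $w$-box passes if at most $B$ cubes are marked.

   Here $N_w=1$ if $k=D-1$, and $N_w=\lceil\Lambda(w/\delta)^m\rceil$ otherwise.

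3. **Evaluate.** For each leaf that meets a passing $\delta$-box, pick a point $x$ in the intersection. Draw $M=\lceil\Lambda u^{-m(D-k-1)}\rceil$ uniform points $z\in A^{D-k-1}$. For each $z$, start with the cube $A$ and, for $w=\frac12,\dots,u$:
   - split the surviving cubes into $w$-cubes;
   - probe $(x,z,\text{center})$ at accuracy $w$ for each of them;
   - let a cube survive if $\hat F\ge v-K_1w$.

   The *score* of the leaf is the largest of these probes at accuracy $u$. It is $-\infty$ if there is none.

4. **Prune.** Give each list member the largest score of a leaf below it, and keep the $B$ best members of each list. Set $v$ to the largest score and $\hat a$ to the sequence that produced it.

Return $v$, clipped to $[-1,1]$, and $\hat a$. If the budget runs out, or a phase produces no finite score, stop and return $0$ and an arbitrary sequence. For $\theta=0$, we have $k=1$ and $\delta=1$, so no screening occurs and the only box is $A$.

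## B Proof of Theorem 2

Fix the problem and a maximizer $a^*$ of $F$, and let $n$ be large. Each $Q_j$ inherits the Hölder bound of $F$. If $y^*$ maximizes a node function $f$, Assumption 1 gives
$$f(y)\ge f^*-\|y-y^*\|.\tag{3}$$
At the last level, since $F^*\ge f^*$, it also gives
$$\Delta(x,y')\le2\Delta(x,y)+\|y-y'\|\qquad(x\in A^{D-1}).\tag{4}$$
Let $K=K_0+K_3+1$, which exceeds $D+4$. By Assumption 2, for large $n$, all $j\le D$ and all dyadic $w\ge\varepsilon$,
$$\text{at most }B\text{ of the }w\text{-cubes meet }\{y:Q_j(a^*_{<j},y)\ge F^*-Kw\}.\tag{5}$$

By Hoeffding's inequality, a probe at accuracy $w$ errs by more than $w$ with probability at most $2e^{-\Lambda/2}$. Three further kinds of event, flagged by $(\ast)$ below, each fail with conditional probability at most $e^{-\Lambda/2}$. There are polynomially many such events in $n$, and $\Lambda\asymp\ln^2n$. Hence all of them hold with probability $1-o(1/n)$, and we assume that they do.

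We prove by induction that, after Step 1 of phase $u$:

- $|v-F^*|\le2(D+2)u$;
- some leaf, which we call the *true leaf*, contains $a^*_{\le k}$.

Both statements hold for $u=\frac12$. The first implies that every probe of a sequence $a$ at accuracy $w\ge u$ satisfies
$$|(v-\hat F)-\Delta(a)|\le K_0w.\tag{6}$$

### B.1 Screening

*Every $w$-box containing $a^*_{\le k}$ passes.* Such a box meets the true leaf, and its center $x$ is within $w^{1/\theta}$ of $a^*_{\le k}$. If $J$ is marked, then (6) gives a point $y\in J\times A^{D-k-1}$ with $\Delta(x,y)\le(K_0+K_3)w$. Hence $\Delta(a^*_{\le k},y)\le Kw$. By (5), at most $B$ cubes are marked.

*If $x$ lies in a passing $\delta$-box, then for all dyadic $w\ge u$,*
$$\operatorname{vol}\{y\in A^{D-k}:\Delta(x,y)\le K_2w\}\le V_w:=B^2\max\{w,\delta\}^m.\tag{7}$$
This is trivial if $\max\{w,\delta\}=1$. By monotonicity, it suffices to treat $\delta\le w\le\frac12$.

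First consider a cube $J$ that is examined but not marked in some $w'$-box with center $x'$. We claim that
$$Z=\{y\in J\times A^{D-k-1}:\Delta(x',y)\le(K_2+1)w'\}$$
has volume at most $\delta^m$.

- Suppose $k=D-1$ and $Z\neq\emptyset$. By (4), all of $J$ has gap at most $(2K_2+3)w'$. Then $J$ would have been marked, by (6).
- Suppose $k<D-1$ and $\operatorname{vol}Z>\delta^m$. Then one of the $N_{w'}$ samples falls in $Z$ $(\ast)$, and $J$ would again have been marked.

Now take $y$ in the set in (7). One possibility is that its first component lies in a marked cube of the $w$-box containing $x$. Such points have total volume at most $Bw^m$. Otherwise, for some $w'\ge w$, that component lies in an examined, unmarked cube of the $w'$-box containing $x$. The Hölder bound then puts $y$ in the corresponding set $Z$. There are at most $2^mB\log_2(1/\varepsilon)$ such cubes in all, which proves (7).

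### B.2 Accuracy

By B.1, the true leaf is evaluated. Its point $x$ satisfies $\|x_{<k}-a^*_{<k}\|\le u^{1/\theta}$ and $\|x_k-a_k^*\|\le u$. The Hölder bound and (3) give $Q_k(x)\ge F^*-2u$. When $k=1$, only (3) is needed.

With probability at least $u^{m(D-k-1)}$, each component of a uniform $z$ is within $u$ of a maximizer of the node function at which it is played. By (3), one of the $M$ samples therefore satisfies $Q_{D-1}(x,z)\ge F^*-Du$ $(\ast)$.

For this $z$, the center of the $w$-cube containing the best last action has gap at most $(D+1)w$. By (6), that cube survives at every scale. The true leaf thus has score at least $F^*-(D+2)u$. No score exceeds $F^*+u$, so after Step 4,
$$|v-F^*|\le(D+2)u,\qquad\Delta(\hat a)\le(D+3)u.\tag{8}$$

Finally, consider the list at a node containing $a^*_{<j}$. A member with score at least $F^*-(D+2)u$ contains an action $y$ with $Q_j(a^*_{<j},y)\ge F^*-(D+4)u$. By (5), there are at most $B$ such members. The member containing $a_j^*$ is one of them, so it is kept. This completes the induction.

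### B.3 Number of rollouts

We write $\tilde O$ to hide constants and a power of $B$ that depends only on $m,D,\theta$. Logarithmic factors are absorbed into $B$.

*Evaluation.* There are $\tilde O(u^{-m\beta(k-1)})$ leaves, where this factor is read as $1$ if $k=1$. Fix one of them. By (4) and (6), a surviving $w$-cube consists entirely of points with gap at most $K_2w$. The number of survivors, summed over the samples $z$, is therefore at most
$$w^{-m}\sum_z\operatorname{vol}\{y\in A:\Delta(x,z,y)\le K_2w\}.$$
The summands are independent, lie in $[0,1]$, and have mean at most $V_w$ by (7). If $k=D-1$, they are deterministic. Otherwise $MV_w\ge\Lambda$, and the Chernoff bound shows that their sum is at most $6MV_w$ $(\ast)$.

A leaf thus costs $\tilde O(M(\delta/u)^mu^{-2})$ rollouts. Since $\delta/u\le u^{-\sigma_k}$, Step 3 costs
$$\tilde O\big(u^{-2-m(e_k+\sigma_k)}\big)=\tilde O(u^{-p}).$$

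*Screening.* We count the $w$-boxes that meet a leaf, noting that $w\ge\delta\ge u$. The first factor of such a box meets a member of the root list, so it has $\tilde O(\max\{1,u/\bar w\}^m)$ possible values.

For $2\le j\le k$, the first $j-1$ factors formed a node in phase $w$. That node had at most $2^mB$ listed $w$-cubes. All later lists of nodes inside it are contained in those cubes. The $j$-th factor therefore has $\tilde O((w/\bar w)^m)$ possible values. Screening at scale $w$ thus costs
$$\tilde O\big(\max\{1,u/\bar w\}^m\,w^{-m\beta(k-1)}\,N_w\,w^{-2}\big).$$

If $\bar w>u$, this is $\tilde O(u^{-2-me_k})$, because $N_w=1$ for $k=D-1$ and $N_w=\tilde O(u^{-m})$ otherwise.

If $\bar w\le u$, substitute $\bar w\asymp w^{1/\theta}$ and $N_w=\tilde O((w/\delta)^m)$. The resulting power of $w$ is negative, so the bound is largest at $w=\delta$. There it is $\tilde O(u^{-\tau_k})$, with $\tau_k$ as in Lemma 1. That lemma gives $\tau_k\le p$.

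### B.4 Completing the proof

Summing over phases, the planner needs at most $B^C\varepsilon^{-p}$ rollouts, where $C=C(m,D,\theta)$. Choose $\eta$ so that $\zeta(p+C\eta)<1$. For large $n$, the budget then suffices, and (8) holds with $u=\varepsilon$. The exceptional event contributes $o(1/n)$ to the expected errors. ∎

## C Proof of Theorem 1

Fix $\theta\in(0,1]$. Constants $C$ depend only on $m,D,\theta$. Let $X=[-\frac12,\frac12]^m$, and write $\mathbb B(c,r)$ for the closed ball. Node functions of a function on $X^D$ are defined as in Section 2.3.

### C.1 One scale

**Proposition 1.** *For all small $\varepsilon$, put $\varrho=\varepsilon^{p+1/\theta}$. There are a deterministic function $W^0$ on $X^D$, a random function $W$ on $X^D$, a random point $x^*$ and a random height $b$ with the following properties.*

1. *We have $|W|,|W^0|\le C$ and $\max W=b$, and $W$ is $\theta$-Hölder with constant $C$. On the boundary of $X^D$, $W\le-\frac15$. The cube $x^*+\varrho X^D$ lies in the interior of $X^D$, and $W\ge b-\varrho/10$ on it.*
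2. *Each node function of $W$ is a maximum of at most $2D$ functions of the form $y\mapsto h-g(\|y-c\|)$. Here $c\in X$, and $g$ is 6-Lipschitz with $g(0)=0$ and $g(r)\ge\varrho r$.*
3. *Let $f$ be the node function at a prefix within distance $\varrho$ of $x^*_{<j}$. For every $v\ge0$, the set $\{f\ge b+\varrho/10-v\}$ is covered by $2D$ balls of radius $Cv$.*
4. *For every $x$, $\mathbb E\,(W(x)-W^0(x))^2\le C\varepsilon^p$.*
5. *The height $b$ is uniform on $\{\varepsilon,2\varepsilon\}$, and $x_1^*$ is uniform on $\mathbb B(0,30\varepsilon)$. Moreover, $W(x)\le0$ whenever $\|x_1-x_1^*\|>3\varepsilon$.*

*Proof.* **Construction.** Let $k_0=1$ if $\theta\le\frac12$, and $k_0=D-1$ otherwise. Set
$$\delta=\varepsilon^{1-\sigma_{k_0}},\qquad w_{k_0}=\delta,\qquad w_k=\varepsilon\quad(k\ne k_0),\qquad z=(\tfrac14,0,\dots,0).$$
Define a zigzag map $\phi:X\to X$ coordinatewise by
$$\phi(y)_i=\delta\operatorname{dist}(y_i/\delta^{1/\theta},\mathbb Z).$$
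Since $\min\{\frac12,r\}\le r^\theta$, it satisfies $\|\phi(y)-\phi(y')\|\le\|y-y'\|^\theta$.

Draw the following variables independently and uniformly:

- $b$ from $\{\varepsilon,2\varepsilon\}$;
- $U_1,\dots,U_D$ from $\mathbb B(0,30\varepsilon)$;
- for each $k<D$, $\xi^k_{k+1}$ from $\mathbb B(z,w_k)$, and $\xi^k_j$ from $\mathbb B(0,\frac14)$ for $j>k+1$.

With $x_0=x_0^*=0$, put $x_j^*=\phi(x_{j-1}^*)+U_j$. Then $\|x^*\|\le\delta+30\varepsilon$.

For $1\le k\le D$, define a plateau penalty and a peak penalty, omitting terms with index above $D$:
$$\pi_k(x)=\sum_{j\le k}\big(\|x_j-\phi(x_{j-1})\|-32\varepsilon\big)_++\big(\|x_{k+1}-z\|-w_k\big)_++\sum_{j>k+1}\big(\|x_j\|-\tfrac14\big)_+,$$
$$\nu_k(x)=\sum_{j<k}\big(\|x_j-x_j^*\|-\varrho\big)_+^\theta+\big(\|x_k-x_k^*\|-\varrho\big)_++\sum_{j>k}\|x_j-\xi_j^k\|.$$
The $j$-th term of each has the form $g(\|x_j-c\|)$, where $g(0)=0$ and $c\in X$ depends on $x$ at most through $x_{j-1}$. Obtain $\tilde\pi_k$ and $\tilde\nu_k$ by replacing every such $g(r)$ with $g(r)+\varrho r$.

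The trench is $T=0$ if $\sigma_{k_0}=0$. Otherwise it is
$$T(x)=\Big(\delta-\max_{j\le k_0}\|x_j-x_j^*\|^\theta\Big)_+.$$
Finally, let
$$W^0=\max_k(-\pi_k),\qquad W=\max_k\,\max\big\{-\tilde\pi_k-T\,\mathbf 1_{\{k=k_0\}},\ \ b-3\tilde\nu_k\big\}.$$

**Each peak stands on its plateau.** We claim that
$$\pi_k\le2\nu_k.\tag{9}$$
For $j>k$, the $j$-th term of $\pi_k$ is at most the $j$-th term of $\nu_k$, by the triangle inequality. For $j\le k$,
$$\|x_j-\phi(x_{j-1})\|\le30\varepsilon+\|x_j-x_j^*\|+\|x_{j-1}-x_{j-1}^*\|^\theta.$$
Since $\varrho\le\varrho^\theta\le\varepsilon$, the $j$-th term of $\pi_k$ is at most
$$(\|x_j-x_j^*\|-\varrho)_++(\|x_{j-1}-x_{j-1}^*\|-\varrho)_+^\theta.$$
All distances in $X$ are at most 1, and $r\le r^\theta$ on $[0,1]$. Summing over $j$ gives (9).

**Properties 1 and 5.** Each of the $2D$ pieces of $W$ is bounded, $\theta$-Hölder and at most $b$. On $x^*+\varrho X^D$ we have $\nu_D=0$, so $W\ge b-3D\varrho^2\ge b-\varrho/10$ there. Also $W(x^*)=b$.

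If some $\|x_j\|=\frac12$, then every $\pi_k\ge\frac15$. By (9), $W\le-\frac15$ at such points. If $\|x_1-x_1^*\|>3\varepsilon$, then every $\nu_k\ge2\varepsilon$, so $W\le0$.

**Property 2.** Maximizing a penalized piece over $x_{j+1},\dots,x_D$ simply deletes the later terms of its penalty, since these can be made zero one after another. At level $j$, two kinds of piece can be discarded:

- If $j\le k_0$, the trenched piece is dominated by $-\tilde\pi_D$, which has the same first $j$ terms and no trench.
- A peak with $k>j$ is dominated by the peak with $k=j$, because $r^\theta\ge r$ on $[0,1]$.

For $j>k_0$, the trench depends only on the prefix. Every remaining piece therefore has the stated form as a function of $x_j$.

**Property 3.** We show that each remaining piece is at most $b-\Gamma-(\|x_j-c\|-w)_+$, for some $\Gamma\ge0$ and $w\le C(\Gamma+\varrho)$.

- For a peak, take $\Gamma=0$ and $w=\varrho$.
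- For plateau $k$ with $j\le k$, take $w=32\varepsilon$ and $\Gamma=b$.
- For plateau $k$ with $j=k+1$, take $w=w_k$ and $\Gamma=b+T\mathbf 1_{\{k=k_0\}}$. Then $\Gamma\ge w_k$, because $T\ge\delta-\varepsilon$ at the given prefix when $\sigma_{k_0}>0$.
- For plateau $k$ with $j>k+1$, take $w=\frac14$ and $\Gamma=\frac15$. This is valid because $x_{k+1}$ is near the origin, and hence far from $z$.

If such a piece reaches $b+\varrho/10-v$ at $x_j$, then $v\ge\Gamma+\varrho/10$. Thus $\|x_j-c\|\le w+v\le Cv$.

**Property 4.** By (9), $b-3\nu_k\le-\pi_k+(b-\nu_k)$. Hence
$$|W-W^0|\le\max_k(b-\nu_k)_++T+D\varrho.\tag{10}$$
The last term has square at most $C\varepsilon^p$.

Fix $x$. The event $\nu_k(x)<b$ requires $\|x_j-x_j^*\|\le C\varepsilon^{1/\theta}$ for all $j<k$, and $\|x_j-\xi_j^k\|\le2\varepsilon$ for all $j>k$. Given its predecessors, each $x_j^*$ is uniform on a ball of radius $30\varepsilon$. Therefore
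$$\mathbb E(b-\nu_k)_+^2\le C\varepsilon^{2+me_k}(\varepsilon/w_k)^m\quad(k<D),\qquad\mathbb E(b-\nu_D)_+^2\le C\varepsilon^{2+m(D-1)\beta}.$$
All of these are at most $C\varepsilon^p$, by (1) and Lemma 1(b).

It remains to bound $\mathbb ET^2$ when $\sigma_{k_0}>0$. Put $r=\delta^{1/\theta}$. Let $\mu_j$ be the law of $x_j^*$ restricted to the event that $\|x_i-x_i^*\|\le r$ for all $i\le j$. The density of $\mu_1$ is at most $C\varepsilon^{-m}$.

The measure $\mu_j$ is supported on a ball of radius $r$. In each coordinate, $\phi$ has boundedly many linear pieces on this ball, each with slope $\pm\delta/r$. Pushing $\mu_j$ forward by $\phi$ thus multiplies the density bound by at most $C(r/\delta)^m$. Adding $U_{j+1}$ and restricting further cannot increase the bound. Consequently,
$$\mathbb ET^2\le\delta^2\mu_{k_0}(X)\le C\delta^2(r/\varepsilon)^m(r/\delta)^{m(k_0-1)}=C\varepsilon^{\tau_{k_0}}\le C\varepsilon^p,$$
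by the equality case of Lemma 1(a). ∎

### C.2 Nesting the scales

Let $\varepsilon_1$ be a small constant. Put $R_1=1$ and $h_1=0$, and let $o_1$ be the center of $A^D$. At stage $\ell$, draw an independent copy $(W_\ell,x^{*\ell},b_\ell)$ of the construction in Proposition 1, with parameters $\varepsilon_\ell,\varrho_\ell$. Set
$$R_{\ell+1}=R_\ell\varrho_\ell,\quad\varepsilon_{\ell+1}=e^{-1/R_{\ell+1}},\quad o_{\ell+1}=o_\ell+R_\ell x^{*\ell},\quad h_{\ell+1}=h_\ell+R_\ell(\tfrac1{10}+b_\ell).$$
The cubes $\Omega_\ell=o_\ell+R_\ell X^D$ decrease to a point $a^\infty$, and $h_\ell$ increases to a limit $h_\infty$. Define
$$G_\ell(a)=h_\ell+R_\ell\Big(\tfrac1{10}+W_\ell\big((a-o_\ell)/R_\ell\big)\Big)\quad\text{on }\Omega_\ell,$$
with $G_\ell=-\infty$ elsewhere. Let $G_{\le\ell}=\max_{i\le\ell}G_i$ and $G=\sup_\ell G_\ell$.

We have $\max G_{\le\ell}=h_{\ell+1}$ and $h_\infty-h_{\ell+1}\le R_{\ell+1}/2$. By Property 1,
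$$G_{\le\ell}\ge h_{\ell+1}-\tfrac{R_{\ell+1}}{10}\ \text{ on }\Omega_{\ell+1},\qquad G_{\ell+1}\le h_{\ell+1}-\tfrac{R_{\ell+1}}{10}\ \text{ on }\partial\Omega_{\ell+1}.\tag{11}$$
It follows that
$$0\le G-G_{\le\ell}\le R_{\ell+1},\tag{12}$$
and that $\max G=G(a^\infty)=h_\infty$. We now verify the three assumptions, up to a constant factor.

*Assumption 3.* The function $G_\ell$ has Hölder constant $CR_\ell^{1-\theta}$ on $\Omega_\ell$. By (11) and Lemma 2, the Hölder constants of $G_{\le\ell}$ stay bounded. For $\theta<1$, this uses $\sum_\ell R_\ell^{1-\theta}<\infty$. The bound passes to $G$ by (12).

*Assumption 1.* A node function of $G$ is the supremum of the corresponding node functions of the $G_\ell$. Each of those is 6-Lipschitz on its cube, by Property 2. The inequalities (11) give the boundary condition of Lemma 2 for them as well. Hence every node function of $G$ is 6-Lipschitz.

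*Assumption 2, off the optimal path.* A prefix different from $a^\infty_{<j}$ lies in the projections of only finitely many $\Omega_\ell$. Its node function is then a finite maximum of the functions in Property 2, each restricted to a cube containing its center. Its $w$-optimal set is covered by a fixed number of balls of radius $O(w)$.

*Assumption 2, on the optimal path.* At the prefix $a^\infty_{<j}$, the maximum is $h_\infty$. For every $\ell$,
$$h_\infty\ge h_\ell+R_\ell(\tfrac1{10}+b_\ell+\tfrac{\varrho_\ell}{10}).$$
A $w$-optimal action has value at least $h_\infty-2w$ in some stage. By Property 3, each stage contributes at most $2D$ balls of radius $Cw$. Only $O(\ln(1/w))$ stages have $R_\ell>w$. All other stages together contribute a single ball of radius $w$. The covering number is therefore $O(\ln(1/w))$.

*The MDP.* Put $F=\lambda G$, where $\lambda=\lambda(m,D,\theta)>0$ is small enough that $|F|\le\frac12$ and the Hölder and Lipschitz constants are at most 1. The state records the depth and the actions played so far, and a transition appends the new action. The reward at step $D$ is $\pm\gamma^{1-D}$, with mean $\gamma^{1-D}F(a)$. All other rewards are zero, and the states at depth $D$ are absorbing.

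Take $\hat V=V^*$, which vanishes at depth $D$. Then $\varepsilon_0=0$ and $V^*(s_0)=F^*$, and the problem belongs to $\mathcal M_\theta$. Any call to the generative model reveals at most one $\pm1$ sample with mean $F(a)$, for one sequence $a$.

### C.3 Completing the proof

Fix $\ell\ge2$ and condition on the earlier stages. Let $F^0$ be $\lambda G_{\le\ell}$ with $W_\ell$ replaced by $W^0$. This function does not depend on stage $\ell$ or on later stages, and we may take $\lambda$ small enough that $|F^0|\le\frac12$. By Property 4 and (12), for every $a$,
$$\mathbb E(F(a)-F^0(a))^2\le C\varepsilon_\ell^p.$$

Let $\mathbb P_F$ and $\mathbb P^0$ be the laws of the planner's run under $F$ and $F^0$. Two $\pm1$ variables with means $\mu,\mu'\in[-\frac12,\frac12]$ have relative entropy at most $2(\mu-\mu')^2$. Under $\mathbb P^0$, the queries are independent of stage $\ell$ and later stages. The chain rule therefore gives
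$$\mathbb E\,\mathrm{KL}(\mathbb P^0\,\|\,\mathbb P_F)\le Cn\varepsilon_\ell^p.$$
Take $n=n_\ell=\lfloor c_0\varepsilon_\ell^{-p}\rfloor$ with $c_0$ small. By Pinsker's and Jensen's inequalities, the mean total variation distance between the two laws is at most $\frac1{10}$.

Under $\mathbb P^0$, the outputs are independent of $b_\ell$ and $x^{*\ell}$. Put $r_\ell=\lambda R_\ell\varepsilon_\ell/3$.

- The two values of $b_\ell$ place $F^*$ in two intervals at distance at least $2r_\ell$. Hence $|\hat v_n-F^*|\ge r_\ell$ with probability at least $\frac12$.
- With probability at least $\frac9{10}$, either $\hat a_n\notin\Omega_\ell$, or its rescaled first action is more than $3\varepsilon_\ell$ from $x_1^{*\ell}$. In both cases $\hat a_n\notin\Omega_{\ell+1}$, and Property 5 gives $G(\hat a_n)\le h_\ell+R_\ell/10$. Thus $\Delta(\hat a_n)\ge r_\ell$.

Let $q_\ell(F)$ be the $\mathbb P_F$-probability that both errors are at least $r_\ell$ at budget $n_\ell$. We have shown that
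$$\mathbb E\,q_\ell(F)\ge\tfrac12-\tfrac1{10}-\tfrac1{10}=\tfrac3{10}.$$
By the reverse Fatou lemma, $\mathbb E\limsup_\ell q_\ell(F)\ge\frac3{10}$. Hence some realization $F$ has $q_\ell(F)\ge\frac14$ for infinitely many $\ell$. Since $R_\ell=1/\ln(1/\varepsilon_\ell)$, we have $r_\ell\asymp n_\ell^{-1/p}/\ln n_\ell$. This proves the theorem for $\theta>0$.

For $\theta=0$, note that $\mathcal M_{\theta'}\subset\mathcal M_0$ for all $\theta'>0$. By (2), $p(m,D,\theta')\to p(m,D,0)$ as $\theta'\to0$. It suffices to apply the result with a small enough $\theta'$. ∎

## D Technical Lemmas

**Lemma 1.** *Let $\theta\in(0,1]$ and $1\le k\le D-1$. Put $t_k=1-\sigma_k$ and*
$$\tau_k=2t_k+m(t_k/\theta-1)+m\beta(k-1)t_k.$$

*(a) We have $\theta\le t_k\le1$ and $\tau_k\le2+m(e_k+\sigma_k)$, with equality in the latter if $\sigma_k>0$.*

*(b) Let $k_0=1$ if $\theta\le\frac12$, and $k_0=D-1$ otherwise. Then $2+me_k\ge p$ for $k\ne k_0$, and $2+m(D-1)\beta\ge p$.*

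*(c) Formula (2) holds.*

*Proof.* From the definition, $0\le\sigma_k\le(1-\theta(D-k))_+\le1-\theta$. Direct expansion gives
$$\theta\big[\tau_k-2-m(e_k+\sigma_k)\big]=m(1-\theta(D-k))-\sigma_k\big[m+(m+2)\theta+m(k-1)(1-\theta)\big].$$
The right side equals $\min\{0,\,m(1-\theta(D-k))\}$, which proves (a).

Suppose $\theta\le\frac12$ and $2\le k\le D-1$, so that $D\ge3$. Then
$$e_k-e_1=(k-1)\frac{1-2\theta}{\theta}\ge1-2\theta\ge\sigma_1.$$
The minimum in (1) is therefore attained at $k=1$, and $2+me_k\ge p$.

Suppose $\theta>\frac12$. For $k\le D-2$ we have $\sigma_k=0$, so $2+me_k\ge p$. The sequence $e_k$ is decreasing, with $e_{D-1}=(D-2)\beta$ and $e_{D-2}=e_{D-1}+1-\beta$. This gives (c).

Finally, for every $\theta$, we have $(D-1)\beta=e_{D-1}+\beta\ge e_{D-1}+\sigma_{D-1}$. This completes (b). ∎

**Lemma 2.** *Let $g$ be defined on a cube $\Omega$, and $g'$ on a closed subcube $\Omega'$, with $g'\le g$ on $\partial\Omega'$. Suppose they are $\theta$-Hölder with constants $H$ and $H'$. Extend $g'$ by $-\infty$. Then $\bar g=\max\{g,g'\}$ is $\theta$-Hölder with constant $H+H'$. If $\theta=1$, the constant can be taken to be $\max\{H,H'\}$.*

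*Proof.* It suffices to bound $\bar g(a)-\bar g(a')$ from above for every ordered pair. If $\bar g(a)=g(a)$, the difference is at most $g(a)-g(a')$. If $\bar g(a)=g'(a)$ and $a'\in\Omega'$, it is at most $g'(a)-g'(a')$.

In the remaining case, the segment from $a$ to $a'$ meets $\partial\Omega'$ at a point $y$. Then
$$\bar g(a)-\bar g(a')\le\big[g'(a)-g'(y)\big]+\big[g(y)-g(a')\big]\le H'\|a-y\|^\theta+H\|y-a'\|^\theta.$$
Both claims follow, since $\|a-y\|+\|y-a'\|=\|a-a'\|$. ∎
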